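# Optimal uniform bounds on averaging iterations of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterations built from finitely many variables, constants, convex combinations and nonexpansive selfmappings of a bounded convex set. Nesting, memory and implicit steps are allowed, subject to two nondegeneracy conditions. For constant weights we prove a gap theorem: the worst case over all normed spaces of the distance between two variables at step $n$ stays bounded away from zero, or has exact order $n^{-1/2}$, or decays geometrically. For rational weights it is decidable which case occurs. So whenever such a distance tends to zero in all normed spaces, it does so with a uniform rate quadratic in $1/\varepsilon$, however this was proved.

For iterations of one mapping, the quadratic bound extends to variable weights that are bounded away from zero. If such an iteration is also strongly connected, then asymptotic regularity for the rotations of the plane implies asymptotic regularity in every normed space, and the optimal order is $n^{-1/2}$.

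## 1 General introduction

Let $C$ be a convex subset of a normed space with diameter at most $D$, and let $f:C\to C$ be nonexpansive. Ishikawa [13] proved that the Krasnoselski-Mann iteration
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nf(x_n)$$
is asymptotically regular, i.e. $\|x_n-f(x_n)\|\to0$, if for instance $\lambda_n\in[\delta,1-\delta]$. By the logical analysis of an ineffective proof, Kohlenbach [15] found an explicit rate that is independent of the space, the mapping and the starting point. That rate is exponential in $D/\varepsilon$. The true order is quadratic, as shown by Baillon and Bruck [3] for constant weights and by Cominetti, Soto and Vaisman [8] in general.

The uniformity found in [15] has since been explained by logical metatheorems [16]. The size of an extracted bound, however, reflects the proof that was analysed, and the quadratic bounds rest on calculations for one particular iteration. This raises the question whether the *optimal* bound can be predicted from the form of a statement and its truth alone.

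We answer this for statements
$$(*)\qquad \forall X\ \forall C\ \forall f_1,\dots,f_k\ \forall\text{ initial values}\ \big(\|s_n-t_n\|\to0\big),$$
where $s_n,t_n$ are defined by a finite recursion from the $f_i$, constants and convex combinations with constant weights (definition 2.1). If $(*)$ is true, the number of steps needed to reach the error $\varepsilon$ is either of exact order $(D/\varepsilon)^2$ or $O(\log(D/\varepsilon))$.

The proof has three parts.

1) Unfolding the recursion gives a random walk, and couplings of two such walks bound $\|s_n-t_n\|$.

2) A *certificate* is a combinatorial object which ensures that the two walks can meet. By a martingale argument, every certificate yields a quadratic bound.

3) Certificates are complete. Every true statement has one, and every statement that beats the order $n^{-1/2}$ along a subsequence has one that forces geometric decay.

## 2 Iteration schemes in the fixed point theory of nonexpansive mappings

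**Definition 2.1** A *scheme* is a finite set $Q$ of variables, each with one equation of one of the following forms:
$$z^q_n=f_q(z^{q'}_n),\tag{1}$$
$$z^q_n=\sum_{(r,e)\in J(q)}\lambda_n(q,r,e)\,z^r_{n-e},\qquad \emptyset\ne J(q)\subseteq Q\times\{0,1\},\tag{2}$$
$$z^q_n=u_q.\tag{3}$$
We speak of *mapping variables*, *averaging variables* and *constants*. Different mapping variables may share a function symbol $f_q$. The weights in each equation (2) sum to $1$ and are at least $\delta$, for a fixed $\delta>0$.

The *graph* of the scheme has an edge $q\to q'$ of delay $0$ and depth $1$ for (1), and edges $q\to r$ of delay $e$ and depth $0$ for (2). We require:

- (G1) From every variable some path leads to a mapping variable or a constant.
- (G2) From every variable some path leads to a constant or contains an edge of delay $1$.

Condition (G1) excludes a set of variables that only average each other. Condition (G2) holds for every explicit recursion. Nested terms and longer memory are expressed by auxiliary variables.

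**Definition 2.2** An *instance* consists of a convex set $C$ of diameter at most $D$ in a normed space, nonexpansive selfmappings of $C$ for the function symbols, weights, and points $u_q,z^q_n\in C$ $(n\geq0)$. These must satisfy (1), (2) for $n\ge1$ and (3) for $n\geq0$. In an *$\eta$-instance*, (1) and (2) need only hold up to errors of norm at most $\eta$.

Given two variables $q,r$, we consider the statement
$$(S)\qquad \|z^q_n-z^r_n\|\to0 .$$
Both $\|x_n-f(x_n)\|\to0$ and $\|x_{n+1}-x_n\|\to0$ have this form. We may assume that $q,r$ are mapping variables. Otherwise we adjoin $f_0(z^q_n)$ and $f_0(z^r_n)$ with a new symbol $f_0$. Since $f_0$ can be the identity, this changes neither the validity of $(S)$ nor the optimal bounds.

A *closed class* is a strongly connected set of nonconstant variables that no edge leaves. It contains a mapping variable and an edge of delay $1$. Our results are the following.

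- For constant weights and any number of mappings, the gap theorem holds (theorem 5.4). Its three cases are decidable if the weights are rational (theorem 5.5).
- For variable weights, and one function symbol in each closed class, validity of $(S)$ implies a quadratic bound (theorem 4.4).
- If the scheme is a single closed class with one function symbol, asymptotic regularity is equivalent to a condition on the cycles of the graph, and can be tested on plane rotations (theorem 4.5).

The closest earlier work concerns Mann iterations of one mapping. Random walks are used in [8]. Bravo and Cominetti [5] describe the worst case by nested optimal transport problems and attain it on a cube, and [4] extends this to general Mann iterations. Our lemma 4.1 adapts that construction. Inexact iterations are treated in [6], where the Ishikawa iteration [12] is viewed as a perturbed Krasnoselski-Mann iteration. For that iteration under uniform convexity see [18]. Lower bounds of order $n^{-1/2}$ are known for Krasnoselski-Mann iterations [9] and for stationary linear methods in games [11]. Theorem 4.5 has a linear analogue in the Katznelson-Tzafriri theorem [14].

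We also borrow probabilistic bisimulation and its metrics from [17], [7], and a standard martingale approach to hitting times (see [19, chapter 17]). To our knowledge, the completeness of certificates and the resulting classification are new.

## 3 Effective uniform bounds from certificates

The letters $K,c>0$ and $\vartheta\in(0,1)$ denote constants that may change from line to line. They depend only on the scheme and $\delta$, unless further data are named. We extend the weights to all $n\in\mathbb Z$.

**General preliminaries:**

A *node* is a constant, or a pair $u=(q,n)$ with $q$ nonconstant and $n\in\mathbb Z$. In the second case its *level* is $\ell(u)=n$, and we write $z_u=z^q_n$ and $u+k=(q,n+k)$. Shifts fix the constants.

The *walk* goes from a mapping node $v=(q,n)$ to its argument $v'=(q',n)$. From an averaging node $(q,n)$ it goes to $(r,n-e)$ with probability $\lambda_n(q,r,e)$. It stops at constants. The following times have uniform exponential tails:

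- the time to reach a mapping node or a constant;
- the time to leave a level;
- the time to enter a closed class or reach a constant.

Indeed, each of these events occurs within $|Q|$ steps with probability at least $\delta^{|Q|}$.

Mapping nodes and constants are called *states*. The *label* of a state is its function symbol, or the constant itself. States in closed classes are *recurrent*, and the other mapping nodes are *transient*. For a mapping node $v$, let $P(v,\cdot)$ be the law of the first state visited by the walk started at $v'$, counting $v'$ itself. Constants are absorbing for $P$. We call $v_1$ a *successor* of $v$ if $P(v,v_1)>0$. This relation is shift invariant and independent of the weights.

A *coupling* is a Markov chain $(v_t,w_t)$ on pairs of equally labelled states, whose step from $(v,w)$ has marginals $P(v,\cdot)$ and $P(w,\cdot)$, and which never leaves the diagonal. Let $\tau$ be the first time with $v_t=w_t$. In an $\eta$-instance we assign arbitrary points of $C$ to the nodes of negative level.

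**Lemma 3.1** *For every coupling that starts at levels $\geq n$, every $\eta$-instance with $D=1$ and every $t\ge1$,*
$$\|z_{v_0}-z_{w_0}\|\le \mathbb E\|z_{v_t}-z_{w_t}\|+K\eta\sum_{s<t}\Pr(\tau>s)+K^t\vartheta^n .$$

**Proof:** Choose $\vartheta$ so that the walk needs $k$ or more steps to reach a state with probability at most $K\vartheta^{2k}$. Let $v$ be a mapping node of positive level. Substitute (2) repeatedly into $z_{v'}$, stopping at states and at level $0$. This gives
$$\Big\|z_{v'}-\sum_{v_1}P(v,v_1)z_{v_1}\Big\|\le K(\eta+\vartheta^{\ell(v)}).$$
By nonexpansivity and convexity of the norm, a step from an off-diagonal pair $(v,w)$ satisfies
$$\|z_v-z_w\|\le\mathbb E\|z_{v_1}-z_{w_1}\|+K(\eta+\vartheta^{\ell(v)}+\vartheta^{\ell(w)}).$$
This is trivial if one of the levels is $\le0$. Now iterate, using $\mathbb E[\vartheta^{\ell(v_s)};\tau>s]\le K^s\vartheta^n$ and the same bound for $w_s$. □

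In a closed class $\Gamma$, let $g$ be the greatest common divisor of the delays of the closed paths. Fix a base variable. The *phase* of $(q,n)$ is $n$ minus the delay of a path from $q$ to the base, taken modulo $g$. The walk preserves the phase. Every sufficiently large multiple of $g$ is the delay of a closed path at the base, so a node can reach every node of its phase that lies at least $K$ levels lower.

**Lemma 3.2** *There is a function $m$ on the nodes of $\Gamma$ whose expected change in one step of the walk is $-1$ at mapping nodes and $0$ at averaging nodes, and such that*
$$ck-K\le m(u)-m(\tilde u)\le K(k+1)\tag{4}$$
*whenever $u,\tilde u$ have the same phase and $k=\ell(u)-\ell(\tilde u)\ge0$.*

**Proof:** Let $m_N(u)$ be the expected number of visits to mapping nodes of level $>-N$ by the walk from $u$.

First let $k=0$. Run independent walks from $u$ and $\tilde u$, and compare the nodes at which they enter each level. Both can traverse the same edge of delay $1$ at most $K$ levels lower. So with probability at least $c$ they enter one of the next $K$ levels at the same node. The number of levels passed before this happens therefore has bounded expectation, and so does the number of steps taken. Hence $|m_N(u)-m_N(\tilde u)|\le K$.

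In a descent by $k$ levels, the expected number of visits to mapping nodes is at most $Kk$ by (G2). It is at least $ck-K$ by (G1), since the descent takes at least $k$ steps. Together with the case $k=0$, this gives (4) for $m_N$. Subtract a constant in each phase and let $N\to\infty$ along a subsequence. □

By optional stopping, $\sum_{v_1}P(v,v_1)m(v_1)=m(v)-1$ for the states of $\Gamma$. Thus $m(v_t)-m(w_t)$ is a martingale under *every* coupling in $\Gamma$. This is the source of the exponent $1/2$.

**Definition 3.3** A *bisimulation* is an equivalence relation $\equiv$ on the states such that related states $v,w$ have equal labels and satisfy $P(v,B)=P(w,B)$ for every equivalence class $B$. A *move* replaces a related pair $(v,w)$ by a related pair $(v_1,w_1)$, where $v_1$ is a successor of $v$ and $w_1$ is a successor of $w$.

A *certificate* is a bisimulation together with a set $Y$ of related pairs, containing the diagonal, such that:

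- (C1) Every move from an off-diagonal pair of $Y$ ends in $Y$.
- (C2) Every pair of recurrent states in $Y$ can be led to the diagonal by moves.
- (C3) On each closed class, $\equiv$ and $Y$ are invariant under simultaneous shifts. Moreover, either $Y$ has only finitely many pairs there up to such shifts, or it is invariant there under $(v,w)\mapsto(v,w\pm p)$ for some $p\ge1$.

In the first alternative the class is called *rigid*. The certificate is *rigid* if all closed classes are.

**Extraction of the bound:**

A certificate defines a coupling on $Y$. From an off-diagonal pair $(v,w)$ it makes the move to $(v_1,w_1)\in B\times B$ with probability
$$\frac{P(v,v_1)P(w,w_1)}{P(v,B)} .$$
This is at least $P(v,v_1)P(w,w_1)$. So any fixed finite sequence of moves, and any translate of it that consists of moves, is followed with probability at least $c$, up to a possible earlier meeting. This $c$ depends on the sequence but not on the weights.

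**Lemma 3.4** *This coupling satisfies $\Pr(\tau>t)\le K/\sqrt t$. For a rigid certificate it satisfies $\Pr(\tau>t)\le K\vartheta^t$. The constants may also depend on the initial difference of levels and on the restriction of the certificate to the recurrent states.*

**Proof:** Let $\sigma$ be the first time at which the states have met or are both recurrent. If one state is a constant, they have met. So $\sigma$ has an exponential tail, and on $\{\sigma<\tau\}$ the absolute difference of levels at time $\sigma$ has bounded expectation.

By (C2), a recurrent pair of $Y$ lies in one class $\Gamma$ and one phase. If $\Gamma$ is rigid, the states meet within $K$ steps with probability at least $c$, which gives an exponential tail.

It remains to treat a start in a nonrigid class. Put $M_t=m(v_t)-m(w_t)$. By (4) it suffices to prove
$$\Pr(\tau>T)\le K(1+|M_0|)/\sqrt T.\tag{5}$$
The martingale $M$ vanishes from time $\tau$ on. By (4), its increments have bounded conditional third moments.

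For each $A$, the pairs with $|M|\le A$ have boundedly different levels, so they are finitely many up to shifts. By (C2),
$$\sum_t\Pr(t<\tau,\ |M_t|\le A)\le K_A .\tag{6}$$

**Claim:** There is an $N$ such that, from any pair with $|M|\ge1$, the value of $M$ changes by at least $1$ within $N$ steps with probability at least $c$.

**Proof of Claim:** By (4), fix a multiple $p_1$ of $p$ with $m(u+p_1)-m(u)\ge2$ for all states $u$ of $\Gamma$. These two states have the same phase because $(u,u+p_1)\in Y$.

Given $(v,w)\in Y$, choose $k\in p\mathbb Z$ so that the levels of $v$ and $w-k$ differ by less than $p$. Translating a sequence of moves from $(v,w-k)$ to the diagonal leads $(v,w)$ to a pair $(u,u+k)$.

Next take a sequence of moves from $(u,u+p_1)$ to some $(\tilde u,\tilde u)$. Its translate leads $(u,u+k)$ to $(\tilde u,\tilde u+k-p_1)$. Parallel moves along its first coordinate lead to $(\tilde u,\tilde u+k)$ instead. The values of $M$ at these two pairs differ by at least $2$, so one of them differs from the initial value by at least $1$. An earlier meeting also changes $M$ by at least $1$. Only finitely many sequences are used, up to translation. This proves the claim.

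Put $G_T=\mathbb E|M_T|$, which is nondecreasing in $T$. For $L\ge1$ let $\psi(x)=\sqrt{L^2+x^2}$. If $|x|\le L$ and $|y-x|\ge1$, then
$$\psi(y)-\psi(x)-\psi'(x)(y-x)\ge c/L .$$
The left side is convex and nonnegative in $y$. So the claim and Doob's maximal inequality give
$$\mathbb E\psi(M_{t+N})-\mathbb E\psi(M_t)\ge \frac cL\Pr(1\le|M_t|\le L).$$
Sum over $t<T$, and use $L\le\psi(x)\le L+|x|$ and $G_{T+N}\le G_T+K$. We obtain
$$\sum_{t<T}\Pr(1\le|M_t|\le L)\le KL(1+G_T).\tag{7}$$

We now bound $G_T$. We have $|x+y|-|x|-y\operatorname{sgn}x\le2|y|\mathbf 1_{\{|y|>|x|\}}$. Hence the third moment bound gives
$$G_{t+1}-G_t\le K\,\mathbb E\big[(1+|M_t|)^{-2};\,t<\tau\big].$$
Let $A\geq1$. Apply (6) on $\{|M_t|\le A\}$ and (7) on each set $\{2^jA<|M_t|\le2^{j+1}A\}$. This yields
$$G_T\le|M_0|+KK_A+\frac KA(1+G_T),$$
with $K$ independent of $A$. For a sufficiently large fixed $A$ we get $G_T\le K(1+|M_0|)$.

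Finally, (6), (7) and Markov's inequality give
$$T\Pr(\tau>T)\le\sum_{t<T}\Pr(\tau>t)\le K+KL(1+G_T)+TG_T/L .$$
The choice $L=\sqrt T$ proves (5). □

**Theorem 3.5** *Let $(v,w)$ belong to the set $Y$ of a certificate, and let both levels be at least $n\geq1$. Then every $\eta$-instance with the given weights satisfies*
$$\|z_v-z_w\|\le K\Big(\frac D{\sqrt n}+\sqrt{D\eta}\Big).\tag{8}$$
*If the certificate is rigid and $\eta=0$, then $\|z_v-z_w\|\le KD\vartheta^n$. The constants depend on the same data as in lemma 3.4. No equation above the levels of both $v$ and $w$ is used.*

**Proof:** Rescale to $D=1$. For $1\leq t\le cn$ with $c$ small, lemmas 3.1 and 3.4 give the bound $K/\sqrt t+K\eta\sqrt t+\vartheta^{n/2}$. Take $t=\lfloor\min(cn,1/\eta)\rfloor$. If this is $0$, then (8) is trivial. In the rigid case take $t=\lfloor cn\rfloor$. □

## 4 Optimal uniform bounds for one mapping and variable weights

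We begin with three lemmas that hold for all schemes.

Fix weights and an integer $n\geq0$, and call level $-n$ the *floor*. The *atoms* are the constants, the mapping nodes above the floor and all nodes on the floor. Let $\pi_u$ be the law of the first atom visited by the walk from $u$. It has finite support. For a pseudometric $d\le1$ on the atoms, let $W_d(\mu,\nu)$ be the least expected distance under a joint law with marginals $\mu,\nu$. Define
$$(\Phi d)(v,w)=W_d(\pi_{v'},\pi_{w'})$$
if $v,w$ are mapping nodes above the floor with the same symbol. For all other pairs of distinct atoms put $(\Phi d)(v,w)=1$. Then $\Phi$ is a monotone operator on pseudometrics bounded by $1$. Its iterates from the discrete metric decrease to a pseudometric $d_n$ with $\Phi d_n=d_n$.

**Lemma 4.1** *Consider instances with $D=1$ that start at level $-n$. Each satisfies $\|z_v-z_w\|\le d_n(v,w)$ for all atoms $v,w$. One of them, the extremal instance, has equality for all $v,w$.*

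**Proof:** In an instance, $z_u=\sum_v\pi_u(v)z_v$. So if $d$ bounds the distances between atoms, then $\Phi d$ does too. This gives the inequality.

Let $F$ be the set of functions from the atoms to $[0,1]$ that are $1$-Lipschitz for $d_n$. Put $C=[0,1]^F\subseteq\ell_\infty(F)$ and $z_u=(\int\varphi\,d\pi_u)_{\varphi\in F}$. Equations (2) and (3) hold. By Kantorovich-Rubinstein duality, $\|z_u-z_{\tilde u}\|=W_{d_n}(\pi_u,\pi_{\tilde u})$.

Since $\Phi d_n=d_n$, the assignment $z_{v'}\mapsto z_v$ is well defined and isometric as $v$ ranges over the mapping nodes above the floor with a given symbol. Extend each coordinate to a $1$-Lipschitz function $C\to[0,1]$. This gives nonexpansive selfmappings satisfying (1). □

In particular $d_{n+1}\le d_n$ on the states above level $-n$. Let $n_j\to\infty$ and $s_j\ge1$. After passing to a subsequence, all the inner limits in
$$\rho(v,w)=\lim_{h\to\infty}\ \lim_{j\to\infty}s_j\,d_{n_j+h}(v,w)\tag{9}$$
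exist in $[0,\infty]$, and the outer limit is monotone. Write $v\sim w$ if $\rho(v,w)=0$. For $s_j=1$ we have $\rho=d_\infty:=\lim d_n$.

**Lemma 4.2** *The relation $\sim$ is a bisimulation.*

**Proof:** The function $\rho$ satisfies the triangle inequality and is at least $1$ on states with different labels. Let $v\sim w$ be mapping nodes. For fixed $h$, take optimal joint laws in the equation $d_{n_j+h}(v,w)=(\Phi d_{n_j+h})(v,w)$. Their marginals converge in total variation to $P(v,\cdot)$ and $P(w,\cdot)$. So a subsequence converges to a joint law $\gamma_h$ with these marginals. By Fatou's lemma,
$$\int\rho\,d\gamma_h\le\lim_js_jd_{n_j+h}(v,w).$$
A limit point of the $\gamma_h$ has the same marginals, and by Fatou's lemma it is concentrated on related pairs. Hence $P(v,B)=P(w,B)$ for every equivalence class $B$. □

**Lemma 4.3** *Interpret every function symbol as multiplication by one complex number of modulus at most $1$. A bounded complex solution of the equations of one closed class extends to an instance in a disc that vanishes on all other closed classes. In particular, $d_n\ge1/2$ on states in different closed classes.*

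**Proof:** Take the smallest closed disc around $0$ containing the solution. Set the constants, the other closed classes and the remaining initial values equal to $0$. Solve the remaining equations level by level, using Brouwer's theorem. For the last claim use the multiplier $1$ and the constant solution $1$. □

For a closed class $\Gamma$, let $H_\Gamma\subseteq\mathbb Z^2$ be the group generated by the vectors (delay, depth) of its cycles.

**Theorem 4.4** *Suppose that each closed class contains only one function symbol. Let $\Lambda$ be any set of systems of weights $\geq\delta$. Suppose that $(S)$ holds in every instance whose weights form a periodic sequence in $\Lambda$. Then every $\eta$-instance with weights $\lambda_n\in\Lambda$ satisfies*
$$\|z^q_n-z^r_n\|\le K\Big(\frac D{\sqrt n}+\sqrt{D\eta}\Big)\qquad(n\geq1),$$
*where $K$ depends only on the scheme and $\delta$.*

**Proof:** In a closed class $\Gamma$, fix a mapping variable as base. For a node $u$, let $\kappa(u)\in\mathbb Z^2/H_\Gamma$ be the vector of a path from its variable to the base, minus $(\ell(u),0)$. This is well defined by strong connectivity. The walk preserves $\kappa$ at averaging nodes and subtracts $(0,1)$ at mapping nodes.

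Relate two states of $\Gamma$ if they have equal $\kappa$. Do this in every closed class, and relate the other states only to themselves. This is a bisimulation, since all successors of a recurrent state are related.

Let $v,w$ be related states of $\Gamma$, and choose paths from them to the base variable. Every element of $H_\Gamma$ is a difference of the vectors of two closed paths at the base. By appending such paths we can give the two paths the same depth and the same final level. This proves (C2). Condition (C3) holds with $p$ the order of $(1,0)$ in $\mathbb Z^2/H_\Gamma$, and the class is rigid if that order is infinite. So the related pairs form a certificate. By theorem 3.5, $d_\infty$ vanishes on them.

Conversely, let $\chi$ be a character of $\mathbb Z^2/H_\Gamma$. For all weights,
$$z_u=\chi(\kappa(u)),\qquad f(z)=\chi(0,1)\,z\tag{10}$$
solves the equations of $\Gamma$. Characters separate points. By lemma 4.3, $d_\infty$ is therefore positive on all unrelated recurrent pairs. Thus the relation $\{d_\infty=0\}$ on the recurrent states is independent of the weights.

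Given $\lambda_1,\dots,\lambda_n\in\Lambda$, extend them periodically to $\mathbb Z$. The hypothesis, applied to the extremal instance with floor $0$, gives
$$d_\infty((q,n),(r,n))=\lim_j d_0((q,jn),(r,jn))=0 .$$
By lemma 4.2 and the preceding paragraphs, $\{d_\infty=0\}$ is a certificate, with $Y$ the set of all related pairs. Theorem 3.5 gives the bound. Its constant depends only on the recurrent part of the certificate, which is the same for all weights. □

**Theorem 4.5** *Suppose that $Q$ is a single closed class with one function symbol $f$, and let $q\in Q$. The following are equivalent.*

1) *$(0,1)\in H_Q$.*

2) *For some sequence of weights $\ge\delta$, we have $|z^q_n-f(z^q_n)|\to0$ in every instance in which $f$ is a rotation of the unit disc.*

3) *There is a $K$ such that, for all weights $\ge\delta$, every $\eta$-instance in every normed space satisfies $\|z^q_n-f(z^q_n)\|\le K(D/\sqrt n+\sqrt{D\eta})$.*

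*The order is optimal: for all weights $\geq\delta$ and each $n\geq1$, some rotation of the unit disc has an instance with $|z^q_n-f(z^q_n)|\ge c/\sqrt n$.*

**Proof:** Clearly 3) implies 2). If 1) fails, choose $\chi$ with $\chi(0,1)\ne1$. Then (10) contradicts 2).

Assume 1). Adjoin the variables $y_n=f(z^q_n)$, $f_0(y_n)$ and $f_0(z^q_n)$, and give each of their nodes the value $\kappa(q,n)$. The walk now preserves $\kappa$, and every successor has label $f$. As in the preceding proof, equality of label and $\kappa$ defines a certificate. It relates the nodes of $f_0(y_n)$ and $f_0(z^q_n)$. Theorem 3.5 with $f_0$ the identity gives 3).

For the lower bound, let $N_u$ count the visits to mapping nodes by the walk from $u$ before it reaches level $0$. Then $z_u=\mathbb E\exp(i\theta N_u)$ is an instance for the rotation by $\theta$. By lemma 3.2, the running count plus $m$ is a martingale with bounded increments. From $u=(q,n)$ it runs for an expected time of at most $Kn$, and the final value of $m$ varies by at most $K$. Hence $\operatorname{Var}N_u\le Kn$. For $\theta=c/\sqrt n$ we get
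$$|z_u|\ge1-\tfrac12\theta^2\operatorname{Var}N_u\ge\tfrac12,$$
and $|z_u-f(z_u)|=|1-\exp(i\theta)|\,|z_u|\geq c/\sqrt n$. □

**Examples:** Let $\alpha_n,\beta_n\in[\delta,1-\delta]$ be arbitrary.

| $x_{n+1}$ | Cycle vectors | Asymptotically regular in all normed spaces |
|---|---|---|
| $(1-\alpha_n)x_n+\alpha_nf((1-\beta_n)x_n+\beta_nf(x_n))$, see [12] | $(1,0),(1,1),(1,2)$ | yes |
| $(1-\alpha_n)f(x_n)+\alpha_nf((1-\beta_n)x_n+\beta_nf(x_n))$, see [1] | $(1,1),(1,2)$ | yes |
| $(1-\alpha_n)x_n+\alpha_nf(\frac12x_n+\frac12x_{n+1})$, see [2] | $(1,0),(1,1),(0,1)$ | yes |
| $(1-\alpha_n)f^2(x_n)+\alpha_nf^3(x_n)$ | $(1,2),(1,3)$ | yes |
| $(1-\alpha_n)f(x_{n-1})+\alpha_nf(x_n)$ | $(2,1),(1,1)$ | yes |
| $(1-\alpha_n)x_{n-1}+\alpha_nf(x_n)$ | $(2,0),(1,1)$ | no |

In the first five cases the optimal uniform bound has order $D/\sqrt n$.

## 5 Optimal uniform bounds for arbitrary schemes with constant weights

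In this section the weights do not depend on $n$, and the number of function symbols is arbitrary. Constants may also depend on the weights. Now $P$ commutes with shifts, and
$$d_n(v+1,w+1)=d_{n+1}(v,w).$$
So $\rho$ is shift invariant, and shifting a pair towards the floor cannot decrease $d_n$.

**Lemma 5.1** *There are $k_0$ and $c>0$ with the following property. If two states of a closed class have levels in $(-n,0]$ that differ by at least $k_0$, then their distance $d_n$ is at least $c/\sqrt n$.*

**Proof:** On the mapping variables of the class consider the matrix
$$P_s(q,r)=\sum_{k\geq0}P((q,0),(r,-k))\exp(-sk).$$
It is analytic near $s=0$, and $P_0$ is stochastic and irreducible. So it has an eigenvalue $\mu(s)=1-bs+O(s^2)$ with an eigenvector $\xi_q(s)=1+O(s)$. Here $b$ is the stationary mean loss of level in one step, which is positive by (G2).

Put $s=i\theta-A\theta^2$. For a large fixed $A$ and all small $\theta>0$ we have $|\mu(s)|\ge1$. Define
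$$z_{(q,l)}=\exp(s(l+n))\,\xi_q(s)$$
at the states of the class. At an averaging node take the expected value of $z$ at the first state visited. This solves the equations of the class with multiplier $1/\mu(s)$, and it is bounded by $K$ on the levels $\ge-n$.

Let $k$ be the given difference of levels, and put $\theta=\theta_0\min(n^{-1/2},k^{-1})$ with $\theta_0$ small. The values at the two states differ by at least
$$\exp(-A\theta^2n)\big(|\exp(sk)-1|-K\theta\big)\ge c\,(k/2-K)\theta .$$
For $k\ge k_0$ this is at least $c/\sqrt n$. Now apply lemmas 4.3 and 4.1. □

**Lemma 5.2** *Let $\equiv$ be a bisimulation with $v\equiv v+1$ for all $v$. Suppose that every related pair in a closed class $\Gamma$ can be led by moves to a pair of the form $(u,u+k)$. Let $I$ be the set of $k$ for which some pair $(u,u+k)$ can be reached by moves from a diagonal pair in $\Gamma$. Then $d_\infty(u,u+k)=0$ for all states $u$ of $\Gamma$ and all $k\in I$.*

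**Proof:** Moves remain moves if we shift either coordinate or exchange the coordinates. Parallel moves carry $(u,u+k)$ to a pair $(\tilde u,\tilde u+k)$ with any prescribed mapping variable of $\Gamma$. It follows that $I$ is a group. It also follows that every pair $(u,u+k)$ with $k\in I$ can be reached from the diagonal and led back to it.

Suppose that $I\ne\{0\}$. Let $Y$ consist of the diagonal and all pairs reachable from a diagonal pair in $\Gamma$. Then (C1) is clear. A pair of $Y$ in $\Gamma$ can be led to some $(u,u+k)$, where necessarily $k\in I$, and then to the diagonal. This gives (C2). Condition (C3) holds in $\Gamma$ with any positive $p\in I$. Apply theorem 3.5. □

The next lemma is the completeness statement. Lemma 4.2 alone does not suffice for it, because optimal couplings might meet only after passing through unrelated pairs of very small distance.

**Lemma 5.3** *Define $\sim$ by (9), with (a) $s_j=1$ or (b) $s_j=\sqrt{n_j}$. Then $\sim$, with $Y$ the set of all related pairs, is a certificate. In case (b) it is rigid.*

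**Proof:** Condition (C1) is automatic. The *period* of a mapping variable $q$ is the nonnegative generator of the group $\{k:(q,0)\sim(q,k)\}$.

If $v\sim v+p$ with $p>0$, then $P(v,B)=P(v+p,B)=P(v,B-p)$ for every equivalence class $B$. So the equivalence class of a successor of $v$ has only finitely many translates, and that successor has positive period. In a closed class, the periods are therefore all positive or all zero. This gives (C3). In case (b) they are all zero by lemma 5.1.

For (C2), note that related recurrent states lie in one closed class $\Gamma$, by lemma 4.3. Call $(v_1,w_1)$ an *exit* if $v_1\not\sim w_1$ and these states are successors of related states $v,w$ of $\Gamma$.

**Claim:** There is a $c_0\in(0,1]$ such that, for each $h$ and all large $j$, every exit with levels in $(-n_j-h,0]$ satisfies $s_jd_{n_j+h}\ge c_0$.

**Proof of Claim:** In case (a) we have $d_n\ge\rho$, so it suffices to show that $\rho$ takes finitely many values on exits. If the periods are positive, this follows from $\rho(v,w+p)=\rho(v,w)$ for a common period $p$.

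Suppose that the periods are zero. Apply lemma 5.2 to the relation of having the same variable. It shows that no state of $\Gamma$ has two different successors with the same variable, since this would give a positive period. So each state has finitely many successors. There are finitely many related pairs up to shifts, and hence finitely many exits up to shifts.

In case (b), lemma 5.1 covers the exits whose levels differ by at least $k_0$. Every other exit is a downward shift of one of finitely many unrelated pairs whose higher level is $0$. On these pairs $\rho$ is positive, and the inner limit in (9) is at least $\rho$ for every $h$. A downward shift cannot decrease $d_n$. This proves the claim.

Let $Z$ be the set of related pairs in $\Gamma$ that cannot be led to the diagonal. Suppose that $(v,w)\in Z$. We may assume that both levels are $\le0$. Fix $h$, take $j$ large and put $n=n_j+h$.

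Starting at $(v,w)$, follow the optimal joint laws in $d_n=\Phi d_n$ as long as the pair is above the floor and belongs to $Z$. The values of $d_n$ along this process form a bounded martingale. By (G2) the process stops almost surely. Moves do not leave $Z$, so it stops at an exit or at a pair of atoms of which at least one is on the floor.

In the latter case the atoms are distinct. Otherwise both walks could continue from their common node to a common state, which would be a move from $Z$ to the diagonal. So $d_n=1$ there. It follows that $s_jd_n(v,w)\ge c_0$. Hence $\rho(v,w)\ge c_0$, a contradiction. □

Let $R(n)$ be the supremum of $\|z^q_n-z^r_n\|$ over all instances with $D=1$.

**Theorem 5.4 (Gap theorem)** *For every scheme with constant weights and any two variables $q,r$, exactly one of the following holds, with suitable constants, for all $n\ge1$:*

1) *$R(n)\ge c$, and $(S)$ fails in some instance;*

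2) *$c/\sqrt n\le R(n)\le K/\sqrt n$;*

3) *$R(n)\le K\vartheta^n$.*

*In cases 2) and 3), every $\eta$-instance satisfies $\|z^q_n-z^r_n\|\le K(D/\sqrt n+\sqrt{D\eta})$.*

**Proof:** By lemma 4.1,
$$R(n)=d_0((q,n),(r,n))=d_n((q,0),(r,0)).$$
This sequence is nonincreasing, and one instance attains all its values. If it does not tend to $0$, we have 1).

Otherwise the certificate of lemma 5.3(a) relates $(q,n)$ and $(r,n)$ for all $n$. Theorem 3.5 gives the upper bound in 2) and the bound for $\eta$-instances. If the lower bound in 2) fails, then $\sqrt{n_j}R(n_j)\to0$ for some $n_j\to\infty$. Lemma 5.3(b) then provides a rigid certificate relating these pairs, and theorem 3.5 gives 3). □

**Theorem 5.5** *Given a scheme with constant rational weights and two variables, it is decidable which case of theorem 5.4 holds. In cases 2) and 3), constants for the upper bounds can be computed.*

**Proof:** A shift invariant equivalence relation on the mapping nodes is described by finitely many integers: the periods, and one $k$ with $(q,0)\sim(r,k)$ for each pair of variables that has one. We show that we can test whether such data describe a certificate, and that the data of the relations in lemma 5.3 have a computable bound.

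*The test.* The series $\sum_kP((q,0),(r,-k))t^k$ are rational functions computable by linear algebra. For the translates of an equivalence class of period $0$, the bisimulation condition is an identity between rational functions. For a constant or an equivalence class of positive period, it is an identity between absorption probabilities of finite chains, obtained by reducing levels modulo the period. Condition (C3) can be read off.

The possible losses of level between two mapping variables form an effectively semilinear set. In a rigid class, (C2) is therefore a reachability question in a computable finite graph. In a class with common period $p$, form the finite graph of related pairs, with the difference of levels taken modulo $p$. Label each edge by the semilinear set of possible changes of that difference. The total changes along paths again form effectively semilinear sets. So (C2) is a sentence of Presburger arithmetic, and is decidable (see [10]).

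*Nonrigid classes.* Let $\sim$ be as in lemma 5.3, and let $\Gamma$ be nonrigid, so that we are in case (a). Put $v\equiv w$ if $v\sim w+k$ for some $k$. This is a bisimulation, and by (C2) it satisfies the hypothesis of lemma 5.2. Its set $I$ is nonzero: for a positive period $p_0$, translate a sequence of moves from $(u,u+p_0)$ to the diagonal.

The set $I$ is determined by a partition of the mapping variables of $\Gamma$. For every partition of every closed class, compute the corresponding semilinear set, and choose a nonzero element if there is one. Let $p$ be the product of their absolute values. By lemma 5.2, $u\sim u+p$ in every nonrigid class.

*Variables that reach no rigid class.* Apply lemma 3.1 to the parallel coupling $(v_t,v_t+p)$ in the extremal instance with floor $-n$. In case (a), let $n\to\infty$ and then $t\to\infty$. This gives $d_\infty(v,v+p)=0$. In case (b) the walk ends at a constant, and $t=\lfloor cn\rfloor$ shows that $d_n(v,v+p)$ decays geometrically. In both cases $v\sim v+p$. So the data of these variables can be chosen at most $p$.

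*Variables that reach a rigid class $\Gamma$.* Let $b$ be the stationary mean loss of level in $\Gamma$. Solving the Poisson equation for $P_0$ gives rational numbers $g_q$ such that $a(q,l)=l+g_q$ has expected change $-b$ in each step in $\Gamma$. For related states of $\Gamma$, the process $a(v_t)-a(w_t)$ under the coupling of the certificate is a bounded martingale that ends at $0$. Hence $a(v)=a(w)$.

For any mapping node $v$, let $\sigma$ be the entrance time of the $P$-chain into $\Gamma$, and put
$$A(v)=\mathbb E[a(v_\sigma)+b\sigma;\ \sigma<\infty]=\lim_t\mathbb E[a(v_t)+bt;\ v_t\in\Gamma].$$
Let $v\sim w$. Under the coupling, the events $\{v_t\in\Gamma\}$ and $\{w_t\in\Gamma\}$ differ only if one state is transient. This has exponentially small probability, while the integrands have second moments $O(t^2)$. So $A(v)=A(w)$, and both chains enter $\Gamma$ with the same probability $\beta$.

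If $(q,0)\sim(r,k)$ and $q$ reaches $\Gamma$, then $\beta>0$ and
$$A(q,0)=A(r,0)+k\beta .$$
The numbers $A(q,0)$, $A(r,0)$ and $\beta$ are computable from finite linear systems. This determines $k$. Taking $r=q$ shows that the period is $0$.

So there are only finitely many candidates, and we test them all. Case 3) holds if a rigid certificate among them relates the given variables at equal levels. Case 1) holds if no certificate among them does. Otherwise case 2) holds. All estimates of section 3 are effective in the scheme, $\delta$ and finitely many sequences of moves, which can be found by search. □

**Examples:** Consider the statement $\|x_{n+1}-x_n\|\to0$. For $x_{n+1}=\frac12u+\frac12f(x_n)$ we are in case 3). For
$$x_{n+1}=\tfrac12h\big(\alpha f(x_n)+(1-\alpha)g(x_n)\big)+\tfrac12h\big(\beta f(x_{n-1})+(1-\beta)g(x_{n-1})\big),$$
with $\alpha,\beta\in(0,1)$, the answer depends on the weights.

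If $\alpha=\beta$, this is the fifth iteration in the table of section 4, for the mapping $h\circ(\alpha f+(1-\alpha)g)$. Its cycle vectors generate $\mathbb Z^2$, so $\kappa$ is constant and the quadratic bound holds.

If $\alpha\ne\beta$, no bisimulation relates the two occurrences of $h$. The two occurrences of $f$ are shifts of each other, and likewise for $g$. Moves therefore preserve the difference between the indices of $x$ along the two walks. So (C2) cannot hold, and we are in case 1).

## 6 Evaluation of the results

For statements of the form $(S)$ with constant weights, theorem 5.4 derives from truth alone both the uniformity observed in [15] and a quadratic bound. The bound is of optimal order unless the convergence is geometric. For rational weights, theorem 5.5 replaces the analysis of a given proof by a finite search. For strongly connected iterations of one mapping, theorem 4.5 shows that uniform convexity is never needed for asymptotic regularity, even with variable weights bounded away from zero.

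The bounds are stable under errors. Applying them to the last $t$ steps shows that $(S)$ survives all errors that tend to $0$. If the error at step $n$ is $O(1/n)$, the choice $t=\lfloor n/2\rfloor$ retains the bound $O(n^{-1/2})$. This covers the addition of an anchor with weight $O(1/n)$.

Three limitations remain. First, the weights must be positive and bounded away from zero. Some such restriction is needed for the gap, since Halpern's iteration with vanishing weights has optimal order $1/n$ (see [9]). Second, our constants are not sharp. For the Krasnoselski-Mann iteration itself, the bound in [8] is sharper and also allows weights close to $0$ or $1$. Third, for variable weights with several mappings in one closed class we have shown only that certificates are sufficient. Whether validity for all admissible sequences of weights forces a quadratic bound in that case is left open.
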